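# Matrix-Free Max-Norm Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-norm, or $\gamma_2$ norm, of a matrix is the smallest product of the two-to-infinity norms of its factors. We determine, up to logarithmic factors, how many matrix-vector products are needed to estimate it. For a $d\times n$ matrix with $d\ge n$, an estimate within a factor $\alpha\in[2,\sqrt n]$ takes $\tilde\Theta(\sqrt n/\alpha)$ products, and an estimate within any fixed factor $1+\varepsilon$ takes $\tilde\Theta(\sqrt n)$. The algorithm also returns an implicit factorization attaining its estimate. We then show that, for $\varepsilon\le 1/10$, recovering every entry to within $\varepsilon$ times the max-norm takes $\tilde\Theta(\min\{n,\sqrt n/\varepsilon\})$ products. The lower bounds hold for all adaptive randomized algorithms with access to the matrix and its transpose. They follow from an exact identity for adaptive queries to the matrix Cauchy distribution.

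## 1 Introduction

Many large matrices, such as Jacobians of neural networks, are available only through the products $x\mapsto Ax$ and $y\mapsto A^\top y$. Tsyganov, Frolov, Samsonov and Rakhuba (2025) estimate the largest row norm $\|A\|_{2\to\infty}$ in this *matrix-free* setting and use it as a regularizer. They note that this norm usually enters machine learning through the *max-norm*
$$
\|A\|_{\max}=\min_{A=UV^\top}\|U\|_{2\to\infty}\|V\|_{2\to\infty}.
$$
Their recommender experiment compares a matrix-free penalty on $\|A\|_{2\to\infty}$ with a max-norm-type penalty, which is evaluated on the factors stored by the model.

We ask what can be done when no factors are given: *can the max-norm itself be estimated from products with $A$ and $A^\top$?* Row norms are easy to estimate, but the rows that matter here belong to two unknown matrices. For $A\in\mathbb R^{d\times n}$ with $d\ge n$, two answers are immediate. One can read $A$ with $n$ products and solve a semidefinite program. Alternatively, one can spend $O(\log d)$ products on $\|A\|_{2\to\infty}$ and lose a factor $O(\sqrt n)$, since
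$$
\max_{i,j}|A_{ij}|\le\|A\|_{\max}\le\|A\|_{2\to\infty}\le\sqrt n\,\|A\|_{\max}.\tag{1}
$$
We prove the following.

- **Estimation.** With $\tilde O(k)$ products, the max-norm can be estimated within a factor $(1+\varepsilon)\sqrt{1+n/k^2}$ for any fixed $\varepsilon>0$. The estimate comes with a factorization (Theorem 2).
- **Recovery.** For $k\ge\sqrt n$, the same budget recovers every entry of $A$ with error at most $(\sqrt n/k)\|A\|_{\max}$ (Theorem 4).
- **Optimality.** Both tradeoffs are optimal up to logarithmic factors (Theorem 6). In particular, on a polylogarithmic budget the two-to-infinity norm is essentially the best possible estimate of the max-norm.

Section 2 reviews earlier work. Sections 3 and 4 describe the two algorithms, and Section 5 gives the lower bounds. All proofs are in the appendices. The paper is theoretical and reports no experiments.

**Notations.** The max-norm is a norm and is invariant under transposition, so we assume $d\ge n\ge2$. We write $\gamma=\|A\|_{\max}$, $A_i$ for the $i$-th row, $\|\cdot\|_*$ for the nuclear norm, and $\odot$ for the entrywise product. The matrix $D_p$ is diagonal with diagonal $p$. The symbols $\mathrm{AM}$ and $\mathrm{HM}$ denote coordinatewise arithmetic and harmonic means, where a harmonic mean involving a zero is zero. Tildes hide powers of $\log d$. Oracle complexity counts products with $A$ and $A^\top$ in exact arithmetic.

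## 2 Related Work

The max-norm is used as a regularizer in matrix completion (Srebro, Rennie, and Jaakkola 2004). It also approximates hereditary discrepancy (Matoušek, Nikolov, and Talwar 2020) and governs the error of factorization mechanisms in differential privacy (Edmonds, Nikolov, and Ullman 2020). By semidefinite duality it is a maximum of weighted nuclear norms (Lee, Shraibman, and Špalek 2008). We know of no earlier study of its matrix-vector complexity.

The closest upper bounds concern the unweighted nuclear norm. It can be estimated to fixed relative accuracy with $\tilde O(\sqrt n)$ products by combining deflation with polynomial approximation (Musco et al. 2018; Bhattacharjee et al. 2024). Our algorithm uses the same balance, but it must also find the weights. For this we adapt the multiplicative iteration and telescoping argument that Cohen et al. (2019) gave for the John ellipsoid. Denisov et al. (2022) use a related fixed-point iteration for a Frobenius variant of the factorization problem on an explicit matrix.

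Several other ingredients are known. Estimating a diagonal through the row norms of a matrix square root is discussed by Epperly (2025). Our Lanczos analysis combines the arguments of Axelsson and Lindskog (1986) and of Frommer, Güttel, and Schweitzer (2014). The recovery algorithm follows the pattern of Hutch++ (Meyer et al. 2021), Diag++ (Baston and Nakatsukasa 2022) and TwINEst++ (Tsyganov et al. 2025). It adds a halving step familiar from bicriteria subspace fitting (Feldman et al. 2007).

Lower bounds for adaptive products commonly use Wishart matrices (Braverman et al. 2020; Amsel et al. 2024) or a reduction to block Krylov methods (Chewi et al. 2023; Dereziński, Epperly, and Meyer 2026). We use the matrix Cauchy distribution, whose marginal and conditional laws are classical (Dickey 1967). To our knowledge, its use against adaptive queries is new.

## 3 Max-Norm Estimation

Let $p\in\mathbb R^d$ and $q\in\mathbb R^n$ be probability vectors. An optimal factorization $A=UV^\top$ gives
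$$
\|D_p^{1/2}AD_q^{1/2}\|_*\le\|D_p^{1/2}U\|_F\,\|D_q^{1/2}V\|_F\le\gamma.\tag{2}
$$
Thus $\gamma$ lies between $\|A\|_*/\sqrt{dn}$ and $\|A\|_{2\to\infty}$. Existing methods estimate both quantities, but both can be far from $\gamma$ on the same matrix.

**Example 1.** *For $A=n^{-1/4}\mathbf 1\mathbf 1^\top+e_1e_1^\top\in\mathbb R^{n\times n}$, both bounds miss $\gamma$ by a factor $\Omega(n^{1/4})$.*

*Explanation.* The max-norm of a positive semidefinite matrix is its largest diagonal entry, so $\gamma=1+n^{-1/4}$. Every row has norm at least $n^{1/4}$, while $\|A\|_*/n=n^{-1/4}+1/n$. ∎

### 3.1 Row-Norm Estimator

Our factors will be applied to random vectors only approximately, so we allow the probes to be perturbed.

**Definition 1.** Let $B$ have $n$ columns, let $\zeta\in(0,1/6]$, and let $X^1,\dots,X^m\in\{-1,1\}^n$ be independent Rademacher vectors. A *$\zeta$-estimate* of the squared row norms of $B$ is a vector with entries
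$$
b_i=\frac1{(1-2\zeta)^2m}\sum_{l=1}^m\langle B_i,X^l-\xi^l\rangle^2,
$$
where the vectors $\xi^l$ may depend on the probes and satisfy $\|\xi^l\|_2\le\zeta$.

**Theorem 1** (Achlioptas 2003). *For fixed $w\in\mathbb R^n$ and $\zeta\in(0,1)$, with probability at least $1-2e^{-m\zeta^2/12}$,*
$$
\Big|\frac1m\sum_{l=1}^m\langle w,X^l\rangle^2-\|w\|_2^2\Big|\le\zeta\|w\|_2^2.
$$

It follows that, with high probability, $\|B_i\|_2^2\le b_i\le e^{9\zeta}\|B_i\|_2^2$ for all $i$ (Lemma 8).

### 3.2 The Method

Fix $\lambda>0$ and probability vectors $p,q$ with $q>0$. Define
$$
M=D_p^{1/2}AD_q^{1/2},\quad K=M^\top M+\lambda^2I,\quad U=AD_q^{1/2}K^{-1/4},\quad V=D_q^{-1/2}K^{1/4}.\tag{3}
$$
Then $A=UV^\top$ exactly. By (2), the rows of both factors are short on average:
$$
\sum_ip_i\|U_i\|_2^2=\operatorname{tr}(M^\top MK^{-1/2})\le\gamma,\qquad
\sum_jq_j\|V_j\|_2^2=\operatorname{tr}K^{1/2}\le\gamma+n\lambda.\tag{4}
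$$
To pass from averages to maxima, we repeatedly multiply each weight by the squared norm of its row. This bounds the geometric mean of that squared norm over the iterations. Several factorizations can be merged into one that has the harmonic means on one side and the arithmetic means on the other (Lemma 10). Two nested loops therefore control both sides.

It remains to apply $U$ and $V$ to a probe $x$. Run the Lanczos process for $K$ from $x$. Let $W$ be its orthonormal basis, let $H=W^\top KW$, and put
$$
y_a=\|x\|_2\,WH^{-a}e_1,\qquad r=x-Ky_1.\tag{5}
$$
We use $AD_q^{1/2}y_{1/4}$ in place of $Ux$, and $D_q^{-1/2}Ky_{3/4}$ in place of $Vx$. By Lemma 9, these are exact products with probes perturbed by at most $\|r\|_2$. When $\lambda$ is of order $\gamma/k^2$, the residual $r$ is small after $\tilde O(k)$ steps. Since $\gamma$ is unknown, we try several values of $\lambda$ and discard those that leave a large residual.

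---

**Algorithm 1: Max-norm estimation**

**Input:** oracles for $A$ and $A^\top$; an integer $1\le k\le n$; $\varepsilon,\delta\in(0,1]$.
**Output:** an estimate $\Gamma$ of $\|A\|_{\max}$.

1. Set $\zeta=\varepsilon/27$, $T=\lceil3\varepsilon^{-1}\log d\rceil$, $J=\lceil\log_2(2\sqrt n)\rceil$, and
$$m=\lceil12\zeta^{-2}\log(6dT^2(J+1)/\delta)\rceil,\qquad \tau=k+\lceil\tfrac32k\log(6k^2\sqrt n/\zeta)\rceil.$$
2. Compute a $\zeta$-estimate for $A$, and let $\rho^2$ be its largest entry. If $\rho=0$, return $0$.
3. For each $\lambda\in\{2^{-j}\rho/k^2:0\le j\le J\}$:
   - Set $q=\mathbf 1/n$. For $s=1,\dots,T$:
     - Set $p=\mathbf 1/d$. For $t=1,\dots,T$:
       - Draw $m$ fresh probes and run $\tau$ Lanczos steps from each. If some residual has norm above $\zeta$, discard this $\lambda$.
       - Form $\zeta$-estimates $u^{s,t}$ and $v^{s,t}$ for the factors $U$ and $V$ in (3).
       - Update $p\leftarrow p\odot u^{s,t}/\langle p,u^{s,t}\rangle$.
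     - Set $u^s=\mathrm{HM}_t\,u^{s,t}$ and $v^s=\mathrm{AM}_t\,v^{s,t}$.
     - Update $q\leftarrow q\odot v^s/\langle q,v^s\rangle$.
   - Set $\Gamma_\lambda=\big(\|\mathrm{AM}_s\,u^s\|_\infty\,\|\mathrm{HM}_s\,v^s\|_\infty\big)^{1/2}$.
4. Return the smallest $\Gamma_\lambda$ among the values of $\lambda$ that were not discarded.

---

**Theorem 2** (Oracle Complexity of Estimation). *Algorithm 1 uses $O\big(k\,\varepsilon^{-4}\log^5(d/(\varepsilon\delta))\big)$ products. With probability at least $1-\delta$,*
$$
\|A\|_{\max}\le\Gamma\le(1+\varepsilon)\sqrt{1+n/k^2}\;\|A\|_{\max},
$$
*and the computed vectors determine a factorization $A=UV^\top$ with $\|U\|_{2\to\infty}\|V\|_{2\to\infty}\le\Gamma$.*

**Discussion.** The proof is in Appendix B.1. For $2\le\alpha\le\sqrt n$, the choice $\varepsilon=1/3$ and $k=\lceil2\sqrt n/\alpha\rceil$ gives a factor $\alpha$ with $\tilde O(\sqrt n/\alpha)$ products. The choice $k=\lceil\sqrt{n/\varepsilon}\rceil$ gives a factor $1+2\varepsilon$; if this $k$ exceeds $n$, one reads the matrix instead. The bound involves no gap, rank or condition number, and the larger dimension enters only through logarithms.

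**Remark 3** (The Factorization). Each final factor consists of $T^2$ blocks, and each block is a factor from (3) with rescaled rows. Given the oracle, the factorization is therefore described by $O(dT^2)$ numbers. Its blocks can be applied to vectors using (5).

## 4 Entrywise Recovery

A random projection of the optimal factors shows that some matrix of rank $O(\varepsilon^{-2}\log d)$ agrees with $A$ entrywise up to $\varepsilon\gamma$ (Alon et al. 2013). We now ask how many products are needed to reach this accuracy, with no restriction on the rank of the output.

As in TwINEst++, we split $A=A\Pi+A(I-\Pi)$ for a projector $\Pi$, compute the first term exactly, and sample the second. The sampling error is controlled by $\|A(I-\Pi)\|_{2\to\infty}$. A single randomized range finder bounds only the average row of the residual. We therefore repeat it on the worse half of the rows until none remain.

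---

**Algorithm 2: Entrywise recovery**

**Input:** oracles for $A$ and $A^\top$; $\varepsilon,\delta\in(0,1]$.
**Output:** a matrix $\hat A$ in factored form.

1. Set $k=\lceil\sqrt n/\varepsilon\rceil$, $J=\lfloor\log_2d\rfloor+1$, $b=\lceil\log_2(4J/\delta)\rceil$, $S=\{1,\dots,d\}$ and $\Pi=0$.
2. While $S\ne\emptyset$:
   - Apply $A^\top$ to $b(2k+1)$ independent standard Gaussian vectors supported on $S$. Add the results to the range of the orthogonal projector $\Pi$.
   - Compute a $\frac1{14}$-estimate for $A(I-\Pi)$ with failure probability at most $\delta/(4J)$.
   - Remove from $S$ the $\lceil|S|/2\rceil$ indices with the smallest estimates.
3. Draw $m=\lceil64k\log(4dn/\delta)\rceil$ Rademacher vectors $X^l$ and return
$$\hat A=A\Pi+\frac1m\sum_{l=1}^mA(I-\Pi)X^l(X^l)^\top.$$

---

**Theorem 4** (Oracle Complexity of Recovery). *Algorithm 2 uses $O(\sqrt n\,\varepsilon^{-1}\log^2(d/\delta))$ products in $O(\log d)$ parallel batches. With probability at least $1-\delta$,*
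$$
\max_{i,j}|\hat A_{ij}-A_{ij}|\le\varepsilon\|A\|_{\max}.
$$

The proof is in Appendix B.2.

## 5 Lower Bounds

By (1), a single large entry forces a large max-norm. We hide such an entry in noise whose own max-norm is small.

**Definition 2.** An $a\times b$ *Cauchy matrix* is a random matrix $C$ with density proportional to $\det(I+C^\top C)^{-(a+b)/2}$.

An $n\times n$ Cauchy matrix typically has max-norm $O(\log n)$ (Lemma 12). Its $j$-th singular value is roughly $n/j$ for $j\le n/2$, so deflation and polynomial filtering remove it only slowly. The next theorem shows that no adaptive strategy sees through it quickly.

**Theorem 5** (Masking). *Consider an adaptive randomized algorithm that makes at most $k\le n$ products with an $n\times n$ matrix and at most $k$ with its transpose. Let $C$ be a Cauchy matrix. For fixed $\Delta$, let $\mathbb P_\Delta$ be the joint law of the algorithm's random seed and the oracle's answers on input $C+\Delta$. Suppose $\Delta$ is drawn from a finitely supported distribution with*
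$$
\mathbb E\Delta=0,\qquad\mathbb E\,\Delta^\top\Delta\preceq\beta^2I,\qquad\mathbb E\,\Delta\Delta^\top\preceq\beta^2I.
$$
*Then $\mathbb E_\Delta\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\Delta)\le4k^2\beta^2$.*

**Discussion.** Let $Q$ and $P$ hold the orthonormalized right and left queries, padded to $k$ columns each. The main term in the divergence is governed by how many directions the algorithm has found in which $C$ is small. The proof, in Appendix B.3, shows that *every* algorithm satisfies
$$
\mathbb E\big[\psi(CQ)+\psi(C^\top P)\big]=\frac{k^2+2k\,\mathbb E\,\psi(P^\top CQ)}{n+k}\le\frac{3k^2}{n+k},\qquad\psi(Y):=\operatorname{tr}(I+Y^\top Y)^{-1}.\tag{6}
$$
For $\Delta=\pm\theta e_ie_j^\top$ with uniformly random sign and position, we have $\beta^2=\theta^2/n$. An entry much smaller than $\sqrt n/k$ is therefore undetectable, which leads to both lower bounds.

**Theorem 6** (Optimality). *There is an absolute constant $c>0$ with the following property. Suppose an adaptive randomized algorithm makes at most $k$ products and succeeds with probability at least $2/3$ on every $A\in\mathbb R^{d\times n}$.*

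*(a) If it outputs $\Gamma$ with $\|A\|_{\max}\le\Gamma\le\alpha\|A\|_{\max}$, where $\alpha\ge1$, then*
$$k\ge\frac{c\sqrt n}{\alpha\log n}.$$

*(b) If it outputs $\hat A$ with $\max_{i,j}|\hat A_{ij}-A_{ij}|\le\varepsilon\|A\|_{\max}$, where $0<\varepsilon\le1/10$, then*
$$k\ge c\min\Big\{n,\frac{\sqrt n}{\varepsilon\log n}\Big\}.$$

The proof is in Appendix B.4.

**Remark 7** (Hereditary Discrepancy). Matoušek, Nikolov, and Talwar (2020) prove that $\Omega(\gamma/\log d)\le\operatorname{herdisc}A\le O(\gamma\sqrt{\log d})$. Hence, for a sufficiently large constant $c'$ and $c'\log^{3/2}d\le\alpha\le\sqrt n$, estimating hereditary discrepancy within a factor $\alpha$ also takes $\tilde\Theta(\sqrt n/\alpha)$ products.

## 6 Conclusion

Up to logarithmic factors, the ratio $\sqrt n/k$ describes what $k$ products can achieve. For $k\le\sqrt n$ it is the best approximation factor for the max-norm. For $\sqrt n\ll k\ll n$ it is the best entrywise error relative to the max-norm. We have not determined the optimal dependence on $\varepsilon$ for $(1+\varepsilon)$-estimation as $\varepsilon\to0$. It also remains open how many sequential rounds estimation requires.

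## A Technical Lemmas

**Lemma 8.** *Let $B$ have at most $d$ rows. With probability at least $1-2de^{-m\zeta^2/12}$ over the probes, every $\zeta$-estimate satisfies $\|B_i\|_2^2\le b_i\le e^{9\zeta}\|B_i\|_2^2$ for all $i$.*

*Proof.* By Theorem 1 and a union bound, the root mean square of $\langle B_i,X^l\rangle$ over $l$ is within $\zeta\|B_i\|_2$ of $\|B_i\|_2$ for all $i$. The perturbations change it by at most another $\zeta\|B_i\|_2$. Finally, for $\zeta\le1/6$,
$$
\Big(\frac{1+2\zeta}{1-2\zeta}\Big)^2\le\exp\Big(\frac{8\zeta}{1-4\zeta^2}\Big)\le e^{9\zeta}.\qquad∎
$$

**Lemma 9.** *Let $K=M^\top M+\lambda^2I$, and define $y_a$ and $r$ by (5) after $\tau$ Lanczos steps, stopping earlier if the Krylov space becomes invariant.*

*(i) For $0<a<1$, we have $y_a=K^{-a}(x-\xi)$ for some $\xi$ with $\|\xi\|_2\le\|r\|_2$.*

*(ii) If $1\le k\le\min\{n,\tau\}$ is an integer and $\|M\|_*\le2k^2\lambda$, then $\|r\|_2\le6k^2e^{-2(\tau-k)/(3k)}\|x\|_2$.*

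*Proof.* If the Krylov space is invariant, then $y_a=K^{-a}x$ and $r=0$. Otherwise $KW=WH+we_\tau^\top$ for some vector $w$, where $H$ is tridiagonal and positive definite.

(i) For $s\ge0$ put $x_s=\|x\|_2W(H+sI)^{-1}e_1$. Then
$$
x-(K+sI)x_s=-\|x\|_2\,\big(e_\tau^\top(H+sI)^{-1}e_1\big)\,w.
$$
By Cramer's rule, this corner entry equals a number independent of $s$ divided by $\det(H+sI)$. Hence
$$
x_s=(K+sI)^{-1}\big(x-\omega(s)r\big),\qquad\omega(s)=\frac{\det H}{\det(H+sI)}\in(0,1].
$$
Integrate in $s$ using $z^{-a}=\frac{\sin\pi a}{\pi}\int_0^\infty s^{-a}(z+s)^{-1}ds$. This gives $y_a=K^{-a}x-h(K)r$ for a function $h$ with $0\le h(z)\le z^{-a}$. Take $\xi=K^ah(K)r$.

(ii) Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K$. The vector $y_1$ is the conjugate gradient iterate, so it minimizes $\|K^{-1/2}(x-Ky)\|_2$ over the Krylov space. Thus every polynomial $f$ of degree at most $\tau$ with $f(0)=1$ satisfies
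$$
\|r\|_2\le\sqrt{\mu_1/\mu_n}\,\max_j|f(\mu_j)|\,\|x\|_2,\qquad\text{where }\sqrt{\mu_1/\mu_n}\le\sqrt{1+4k^4}\le3k^2.
$$
For $j>k$ we have $\sigma_j(M)\le2k\lambda$, so $\mu_j\in[\lambda^2,9k^2\lambda^2]$. Let $f$ be the product of $\prod_{j\le k}(1-z/\mu_j)$ and the Chebyshev polynomial of degree $\tau-k$ for this interval, normalized to equal $1$ at $0$. The first factor vanishes at $\mu_1,\dots,\mu_k$ and lies in $[0,1]$ at the other eigenvalues. On the interval, the second factor has absolute value at most
$$
2\Big(\frac{3k-1}{3k+1}\Big)^{\tau-k}\le2e^{-2(\tau-k)/(3k)}.\qquad∎
$$

Call a pair $(u,v)$ *feasible* if some factorization $A=UV^\top$ has $\|U_i\|_2^2\le u_i$ and $\|V_j\|_2^2\le v_j$ for all $i,j$.

**Lemma 10.** *(i) If $(u^t,v^t)$ is feasible for $t=1,\dots,T$, then so are $(\mathrm{HM}_t\,u^t,\mathrm{AM}_t\,v^t)$ and $(\mathrm{AM}_t\,u^t,\mathrm{HM}_t\,v^t)$.*

*(ii) Let $u^t\in\mathbb R^N_{\ge0}$, $p^1=\mathbf 1/N$ and $p^{t+1}=p^t\odot u^t/\langle p^t,u^t\rangle$. If $0<\langle p^t,u^t\rangle\le L$ for all $t\le T$, then $\|\mathrm{HM}_t\,u^t\|_\infty\le N^{1/T}L$.*

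*Proof.* (i) Let $A=U^t(V^t)^\top$ be the given factorizations, and let $h=\mathrm{HM}_t\,u^t$. Define diagonal matrices $E^t$ by $E^t_{ii}=h_i/u^t_i$ if $h_i>0$, and $E^t_{ii}=0$ otherwise. In the second case $A_i=0$. In the first case $\frac1T\sum_tE^t_{ii}=1$. Hence
$$
U=T^{-1/2}[E^1U^1,\dots,E^TU^T],\qquad V=T^{-1/2}[V^1,\dots,V^T]
$$
satisfy $UV^\top=A$. If $h_i>0$, then $\|U_i\|_2^2\le\frac1T\sum_th_i^2/u_i^t=h_i$, and otherwise $U_i=0$. Also $\|V_j\|_2^2\le\frac1T\sum_tv_j^t$. The second pair follows by transposition.

(ii) Telescoping gives $\prod_tu_i^t=Np_i^{T+1}\prod_t\langle p^t,u^t\rangle\le NL^T$. The harmonic mean is at most the geometric mean. ∎

From now on, let $\phi(Y)=\log\det(I+Y^\top Y)$.

**Lemma 11.** *(i) An $a\times b$ Cauchy matrix has the law of $\Omega^{-1/2}G$. Here $\Omega=G_0G_0^\top$, and $G_0\in\mathbb R^{a\times a}$, $G\in\mathbb R^{a\times b}$ are independent standard Gaussian matrices. Transposes and submatrices of Cauchy matrices are Cauchy.*

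*(ii) Let $C$ be an $n\times n$ Cauchy matrix, and fix $P,Q\in\mathbb R^{n\times k}$ with orthonormal columns. The space $\mathcal S_{P,Q}=\{PF^\top+F'Q^\top:F,F'\in\mathbb R^{n\times k}\}$ has dimension $2nk-k^2$. The density of the orthogonal projection of $C$ onto this space, evaluated at the projection of a matrix $A$, is $c_{n,k}\exp(-\Phi_{P,Q}(A))$, where*
$$
\Phi_{P,Q}(A)=\frac{n+k}2\big(\phi(AQ)+\phi(A^\top P)\big)-k\,\phi(P^\top AQ)
$$
*and $c_{n,k}$ depends only on $n$ and $k$.*

*Proof.* (i) The density of $\Omega^{-1/2}G$ at $C$ is proportional to
$$
\int_{\Omega\succ0}(\det\Omega)^{(b-1)/2}e^{-\operatorname{tr}(\Omega(I+CC^\top))/2}\,d\Omega\ \propto\ \det(I+CC^\top)^{-(a+b)/2}.
$$
The density gives closure under transposition, and the representation gives closure under deleting columns.

(ii) The law of $C$ is invariant under orthogonal transformations on either side, so we may take $P=Q=[e_1,\dots,e_k]$. The case $k=n$ is Definition 2. For $k<n$, write
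$$
C=\begin{pmatrix}C_1\\C_2\end{pmatrix}=\begin{pmatrix}C_{11}&C_{12}\\C_{21}&C_{22}\end{pmatrix},\qquad C_{11}\in\mathbb R^{k\times k}.
$$
The projection retains $C_{11}$, $C_{12}$ and $C_{21}$. Let $I+C_1^\top C_1=R^\top R$ be the Cholesky factorization, with $R$ upper triangular. Given $C_1$, the block $C_2$ has density proportional to $\det(R^\top R+C_2^\top C_2)^{-n}$. Hence $C_2R^{-1}$ is independent of $C_1$.

The first $k$ columns of $C_2R^{-1}$ are $C_{21}R_{11}^{-1}$, and $R_{11}$ is the Cholesky factor of $I+C_{11}^\top C_{11}$. So $C_{21}$ and $C_{12}$ are conditionally independent given $C_{11}$. The joint density is therefore the density of the first $k$ columns, times that of the first $k$ rows, divided by that of $C_{11}$. All three are Cauchy by (i), which gives the formula. ∎

**Lemma 12.** *There is an absolute constant $c_0$ such that an $n\times n$ Cauchy matrix satisfies $\|C\|_{\max}\le c_0\log n$ with probability at least $0.95$.*

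*Proof.* By enlarging $c_0$, we may assume that $n$ is large. Write $C=\Sigma G$ with $\Sigma=(G_0G_0^\top)^{-1/2}$, and let $w_1\ge\dots\ge w_n$ be the eigenvalues of $\Sigma$. Sankar, Spielman, and Teng (2006) show that $\mathbb P(w_1\ge t\sqrt n)\le2.35/t$.

For $1\le j\le n-2$, delete $j+1$ columns of $G_0$ to obtain $G'$. Interlacing and the mean of an inverse Wishart matrix give
$$
\mathbb E\sum_{l\ge j+2}w_l^2\le\mathbb E\operatorname{tr}(G'^\top G')^{-1}=\frac{n-j-1}{j}\le\frac nj.
$$
By Cauchy–Schwarz, the $w_l$ with $j+2\le l\le2j+1$ have expected sum at most $\sqrt n$. Summing over $j=1,2,4,\dots$ gives $\mathbb E\sum_{l\ge3}w_l=O(\sqrt n\log n)$. So, with probability at least $0.98$,
$$
w_1=O(\sqrt n),\qquad\operatorname{tr}\Sigma=O(\sqrt n\log n).
$$

Condition on such a spectrum, and take $U=\Sigma^{1/2}$ and $V=G^\top\Sigma^{1/2}$. Let $g$ be a standard Gaussian vector. Each $\|V_j\|_2^2$ has the law of $\sum_lw_lg_l^2$. By rotational invariance, each $\|U_i\|_2^2$ has the law of $\sum_lw_lg_l^2/\|g\|_2^2$. Lemma 1 of Laurent and Massart (2000) implies
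$$
\mathbb P\Big(\sum_lw_lg_l^2>2\operatorname{tr}\Sigma+3tw_1\Big)\le e^{-t},\qquad\mathbb P\big(\|g\|_2^2<n/2\big)\le e^{-n/16}.
$$
Take $t=\log(100n)$ and apply a union bound. With conditional probability at least $0.97$, we get $\|V\|_{2\to\infty}^2=O(\sqrt n\log n)$ and $\|U\|_{2\to\infty}^2=O(n^{-1/2}\log n)$. ∎

**Lemma 13.** *Let $C$ be a Cauchy matrix, and let $l\ge2$, $i>l$ and $j>2l+1$. There is a function $\tilde C_{ij}$ of the first $l$ rows and first $2l+1$ columns of $C$ with $\mathbb E(C_{ij}-\tilde C_{ij})^2=2/(l-1)$.*

*Proof.* Apply Lemma 11(i) to the submatrix with rows $1,\dots,l,i$ and columns $1,\dots,2l+1,j$. Given $\Omega$, its columns are independent $\mathcal N(0,\Omega^{-1})$ vectors. The last coordinate of each is a fixed linear function of the first $l$ coordinates, plus independent Gaussian noise of variance $\sigma^2=1/\Omega_{l+1,l+1}$.

Fit this function by least squares on the first $2l+1$ columns, and let $\tilde C_{ij}$ be its prediction for the last column. With $N$ Gaussian samples and $l$ features, the mean squared prediction error is $\sigma^2(1+l/(N-l-1))$. For $N=2l+1$ this equals $2\sigma^2$. Since $\Omega_{l+1,l+1}\sim\chi^2_{l+1}$, we have $\mathbb E\sigma^2=1/(l-1)$. ∎

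## B Proofs of the Main Theorems

### B.1 Proof of Theorem 2

A product with $K$ costs two oracle calls. The total cost is therefore $O(JT^2m\tau)$, which gives the stated bound.

The algorithm forms at most $3T^2(J+1)$ estimates. In each, the probes are independent of the matrix whose rows are being estimated. So the conclusion of Lemma 8 holds for all of them with probability at least $1-\delta$. We work on this event and assume $A\ne0$, since the zero matrix is handled in step 2.

Consider any $\lambda$ that is not discarded. By Lemma 9(i), the vectors $u^{s,t}$ and $v^{s,t}$ are valid $\zeta$-estimates for the factors in (3). The vector $v^{s,t}$ is positive, and $u^{s,t}$ is positive on the nonzero rows of $A$, so all updates are well defined. Each pair $(u^{s,t},v^{s,t})$ is feasible. For the weights $p,q$ in use at that step, (4) gives
$$
\langle p,u^{s,t}\rangle\le e^{\varepsilon/3}\gamma,\qquad\langle q,v^{s,t}\rangle\le e^{\varepsilon/3}(\gamma+n\lambda).
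$$

Two applications of Lemma 10(i) show that each $(u^s,v^s)$ is feasible, and then that $(\mathrm{AM}_s\,u^s,\mathrm{HM}_s\,v^s)$ is feasible. This constructs the claimed factorization and proves $\Gamma_\lambda\ge\gamma$.

We have $n^{1/T}\le d^{1/T}\le e^{\varepsilon/3}$. Lemma 10(ii), applied to the inner loop, gives $\|u^s\|_\infty\le e^{2\varepsilon/3}\gamma$. Since $q$ is constant during that loop, we also have $\langle q,v^s\rangle\le e^{\varepsilon/3}(\gamma+n\lambda)$. Applied to the outer loop, the lemma gives $\|\mathrm{HM}_s\,v^s\|_\infty\le e^{2\varepsilon/3}(\gamma+n\lambda)$. Therefore
$$
\Gamma_\lambda\le e^{2\varepsilon/3}\sqrt{\gamma(\gamma+n\lambda)}\le(1+\varepsilon)\sqrt{\gamma(\gamma+n\lambda)}.\tag{7}
$$

By (1), we have $\gamma\le\rho\le2\sqrt n\,\gamma$. So the grid contains a value $\lambda\in[\gamma/(2k^2),\gamma/k^2]$. For this value, (2) gives $\|M\|_*\le2k^2\lambda$ for all weights. By Lemma 9(ii), with $\|x\|_2=\sqrt n$, every residual has norm at most $\zeta$. This value of $\lambda$ is never discarded, and (7) completes the proof. ∎

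### B.2 Proof of Theorem 4

The loop runs $J$ times. Each pass uses $O(bk+\log(d/\delta))$ products in two batches. The last step uses $\operatorname{rank}\Pi+m=O(Jbk+m)$ products. This gives the stated cost.

We use Theorem 10.5 of Halko, Martinsson, and Tropp (2011) in the following form. Let $k\ge2$, and let $\Pi'$ project onto the span of $B^\top g_1,\dots,B^\top g_{2k+1}$ for independent standard Gaussian vectors $g_l$. Then
$$
\mathbb E\|B(I-\Pi')\|_F\le\Big(2\sum_{j>k}\sigma_j(B)^2\Big)^{1/2}.
$$
If $2k+1$ exceeds a dimension of $B$, the left side is zero.

Let $A_S$ consist of the rows indexed by $S$. By (2), $\|A_S\|_*\le\gamma\sqrt{|S|n}$. Hence
$$
\sum_{j>k}\sigma_j(A_S)^2\le\sigma_{k+1}(A_S)\,\|A_S\|_*\le|S|\,n\gamma^2/k.
$$
Apply Markov's inequality to each of the $b$ independent groups of $2k+1$ vectors. With probability at least $1-2^{-b}\ge1-\delta/(4J)$, the updated projector satisfies $\|A_S(I-\Pi)\|_F^2\le8|S|n\gamma^2/k$.

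Since $e^{9/14}<2$, the row estimates then have mean at most $16n\gamma^2/k$ over $S$. Every removed row has estimate at most twice the mean, and its true squared residual is no larger than its estimate. Enlarging the range of $\Pi$ later can only decrease that residual. So, with probability at least $1-\delta/2$, the final residual $E=A(I-\Pi)$ satisfies
$$
\|E\|_{2\to\infty}^2\le32\,n\gamma^2/k.
$$

Finally,
$$
\hat A_{ij}-A_{ij}=\frac1m\sum_{l=1}^m\sum_{j'\ne j}E_{ij'}X^l_{j'}X^l_j.
$$
For fixed $j$, the signs $X^l_{j'}X^l_j$ are independent. By Hoeffding's inequality, this error exceeds $\gamma\sqrt n/k$ in absolute value with probability at most $2e^{-m/(64k)}\le\delta/(2dn)$. Since $\sqrt n/k\le\varepsilon$, a union bound over the entries finishes the proof. ∎

### B.3 Proof of Theorem 5

By conditioning on the seed, we may assume that the algorithm is deterministic. By orthogonalizing and padding its queries, we may assume that it makes exactly $k$ orthonormal right queries and $k$ orthonormal left queries, in any adaptive order. Collect them in $Q$ and $P$ respectively.

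**Step 1: the likelihood.** A new right query $x$ reveals the inner products of the input $A$ with the matrices $wx^\top$. Here $w$ ranges over an orthonormal basis of the complement of the earlier left queries; the rest of $Ax$ is already known. Left queries behave symmetrically.

The answers are therefore equivalent to a vector $z\in\mathbb R^N$, where $N=2nk-k^2$ and $z_l=\langle A,B_l\rangle$. Each $B_l$ is determined by $z_1,\dots,z_{l-1}$, and together the $B_l$ form an orthonormal basis of $\mathcal S_{P,Q}$.

Complete this basis to an orthonormal basis of $\mathbb R^{n\times n}$ that depends measurably on $z$. The map sending $A$ to its $n^2$ coordinates is a norm-preserving bijection. It preserves the standard Gaussian measure, because under that measure each coordinate is standard normal given the previous ones. Since the Gaussian density is a positive function of the norm, the map also preserves Lebesgue measure.

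Now integrate out the last $n^2-N$ coordinates. The density of the answers at $z$ is the marginal density of the input on the subspace $\mathcal S_{P,Q}$ selected by $z$, computed as if that subspace were fixed. Lemma 11(ii) gives this marginal for $C$, and hence for its translates and dilates. In particular,
$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\Delta)=\mathbb E\big[\Phi_{P,Q}(C-\Delta)-\Phi_{P,Q}(C)\big].\tag{8}
$$
In both terms, $P$ and $Q$ are the queries made on input $C$. The expectation is finite because $\phi$ is Lipschitz.

**Step 2: the identity (6).** By Step 1, the divergence of the law of the answers on input $C$ from their law on input $e^{-h}C$ equals
$$
\mathbb E\big[\Phi_{P,Q}(e^hC)-\Phi_{P,Q}(C)\big]-hN.
$$
This is nonnegative for all real $h$ and vanishes at $h=0$. For a matrix $Y$ with $k$ columns,
$$
\frac{d}{dh}\phi(e^hY)=2\big(k-\psi(e^hY)\big)\in[0,2k].
$$
We may therefore differentiate under the expectation, and the derivative at $0$ must vanish:
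$$
2nk-k^2=(n+k)\Big(2k-\mathbb E\big[\psi(CQ)+\psi(C^\top P)\big]\Big)-2k\Big(k-\mathbb E\,\psi(P^\top CQ)\Big).
$$
Rearranging and using $\psi(P^\top CQ)\le k$ gives (6).

**Step 3: the perturbation.** For matrices $Y,E$ of the same size, put $H=I+Y^\top Y$. We claim that
$$
-2\|E\|_F^2\ \le\ \phi(Y+E)-\phi(Y)-2\operatorname{tr}(H^{-1}Y^\top E)\ \le\ \operatorname{tr}(H^{-1}E^\top E).\tag{9}
$$
The upper bound follows from the concavity of $\log\det$. For the lower bound, the second derivative of $\phi$ at $Y$ in direction $E$ is
$$
2\operatorname{tr}(H^{-1}E^\top E)-\big\|H^{-1/2}(Y^\top E+E^\top Y)H^{-1/2}\big\|_F^2\ \ge\ -4\|E\|_F^2,
$$
because $YH^{-1/2}$ and $H^{-1/2}$ are contractions. This holds at every $Y$, so Taylor's theorem gives the claim.

In (8), apply the upper bound of (9) to the two positive terms of $\Phi_{P,Q}$, and the lower bound to the negative term. Then average over $\Delta$, which is independent of $(C,P,Q)$. The linear terms vanish because $\mathbb E\Delta=0$. The second-moment assumptions give
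$$
\mathbb E_\Delta\,Q^\top\Delta^\top\Delta Q\preceq\beta^2I,\qquad\mathbb E_\Delta\,P^\top\Delta\Delta^\top P\preceq\beta^2I,\qquad\mathbb E_\Delta\|P^\top\Delta Q\|_F^2\le k\beta^2.
$$
Together with (6), these yield
$$
\mathbb E_\Delta\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\Delta)\le\frac{n+k}2\,\beta^2\,\mathbb E\big[\psi(CQ)+\psi(C^\top P)\big]+2k^2\beta^2\le\frac72k^2\beta^2.\qquad∎
$$

### B.4 Proof of Theorem 6

Appending zero rows does not change the max-norm, so we may take $d=n$. Neither task can be solved without a query, so $k\ge1$.

Let $g=c_0\log n$, and let $\Delta=\pm\theta e_ie_j^\top$ with uniformly random sign and position. Consider any algorithm that makes at most $k'\le n$ queries on each side. Theorem 5, with Pinsker's and Jensen's inequalities, gives
$$
\mathbb E_\Delta\,\mathrm{TV}(\mathbb P_0,\mathbb P_\Delta)\le\sqrt2\,k'\theta/\sqrt n.\tag{10}
$$
Call a run on $C$ or on $C+\Delta$ *good* if $\|C\|_{\max}\le g$ and the algorithm succeeds. By Lemma 12, a run is good with probability at least $0.95\cdot\frac23>0.63$.

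**(a)** We may assume $k\le n$. Set $\theta=3\alpha g$. A good run on $C$ outputs $\Gamma\le\alpha g$. By (1), a good run on $C+\Delta$ outputs
$$
\Gamma\ge|C_{ij}\pm\theta|\ge\theta-g>\alpha g.
$$
Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_\Delta)\ge0.26$ for every $\Delta$. Now (10) gives $k\ge0.06\sqrt n/(\alpha g)$.

**(b)** Set $\theta=\sqrt n/(200k)$. Suppose, for contradiction, that $k\le c_1n$ for a small absolute constant $c_1$, and that $\varepsilon g\le\theta/10$.

Let $l=k+1$, and extend the algorithm so that it also reads the first $l$ rows and the first $2l+1$ columns. It now makes at most $6k\le n$ queries on each side. By (10),
$$
\mathbb E_\Delta\,\mathrm{TV}(\mathbb P_0,\mathbb P_\Delta)<0.05.\tag{11}
$$

For small $c_1$, at least half of all positions satisfy $i>l$ and $j>2l+1$. Fix such a position. The extra rows and columns are unaffected by $\Delta$. So, on both inputs, the same function of the answers equals the predictor $\tilde C_{ij}$ of Lemma 13. If $c_1$ is small enough, then
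$$
\mathbb P\big(|C_{ij}-\tilde C_{ij}|>\theta/4\big)\le\frac{32}{k\theta^2}=32\cdot200^2\,\frac kn\le0.01.
$$

In a good run on either input, the entrywise error is at most $\varepsilon(g+\theta)\le\theta/5$. On input $C$, we therefore have $|\hat A_{ij}-\tilde C_{ij}|\le0.45\,\theta$ with probability at least $0.62$. On input $C+\Delta$, we have $|\hat A_{ij}-\tilde C_{ij}|\ge0.55\,\theta$ with probability at least $0.62$.

Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_\Delta)\ge0.24$ for at least half of the choices of $\Delta$, contradicting (11). We conclude that $k>c_1n$ or $k>\sqrt n/(2000\,\varepsilon g)$. ∎
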